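# Funding Games: A Counting Proof of the $1+1/k$ Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-round Funding Game of Bar-Noy, Gai, Johnson, Krishnamachari and Rabanca, a greedy mechanism distributes $m$ identical items in $k$ successive bundles. The agents have concave valuations, cannot overstate them, and play a pure Nash equilibrium in each round. The main theorem about this game says that bundle sizes in ratio $1:2:\cdots:k$ give a Price of Anarchy of $1+\frac1k$.

We give a short, self-contained proof, which counts the items of an optimal allocation and then applies the inequality of arithmetic and geometric means. It shows more: for these bundle sizes, the welfare lost is at most the *geometric* mean of the welfare gained in the $k$ rounds. For every partition into $k$ nonempty bundles, we also construct a game whose optimal welfare is at least $1+\frac1k-\frac1m$ times that of an equilibrium.

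## 1 Introduction

A supplier who cannot charge for a scarce resource may still be able to check what applicants claim about it. Bar-Noy et al. [1] model this situation by the Funding Game. Each agent names a quantity and a value, the value may not exceed the truth, and the supplier serves the requests in order of value per item. With concave valuations, one round of this game can lose almost half of the optimal welfare. The main theorem of [1] is that $k$ rounds with bundle sizes in ratio $1:2:\cdots:k$ reduce the Price of Anarchy (PoA) to $1+\frac1k$, provided the agents play each round myopically. This paper gives a simpler proof of that theorem.

### 1.1 Motivation

The proof in [1] bounds the PoA by the supremum of a rational function of $k$ variables, and then evaluates the supremum by calculus. This takes a change of variables, a recurrence for the stationary points, an induction showing that there is only one, and an analysis of the boundary.

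The optimization can be avoided by treating the lost welfare as the gain of one more round. Let $W_t$ be the welfare gained in round $t$, and let $W_{k+1}$ be what is still missing at the end. A count of items shows that the ratios $W_{t+1}/W_t$, weighted by the bundle sizes, average at most 1. With weights $1,2,\dots,k$ their product telescopes, and the upper bound follows.

### 1.2 Related work

We group earlier work by what it shares with ours: the game, the setting, or the technique.

*The Funding Game.* The model, the mechanism, the bundle sizes and the value $1+\frac1k$ are all due to [1], whose proof is the only earlier one we know. Our Lemma 1 is the second inequality of their Lemma 2, and we prove it with their idea of asking for one more item. Our Lemma 2 takes the place of their Lemma 3, which the arXiv version states without proof. It could be deduced from their two lemmas, but we prove it directly. Our lower bound extends their two-agent example for one round. No result of [1] is assumed below.

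*Verification and allocation without money.* Mechanisms with verification go back to Nisan and Ronen [6], and approximate mechanism design without money to Procaccia and Tennenholtz [7]. Feigenbaum and Johnson [4] and Cembrano, Klimm and Knaack [2] study greedy mechanisms for a different knapsack game, in which the agents own the items to be packed.

*Techniques.* Sorting by value per unit is the standard treatment of the fractional knapsack problem [3]. Combining the inequality of arithmetic and geometric means (AM–GM) with a telescoping product is also classical. A well-known instance is Pólya's proof of Carleman's inequality; see the survey [5].

### 1.3 Contributions

All our results concern concave valuations and pure myopic equilibria, as does the $k$-round theorem of [1].

The whole proof of the upper bound consists of Lemma 1, Lemma 2 and Theorem 1, and its only outside ingredient is AM–GM. For bundle ratios $1:2:\cdots:k$ it bounds the loss by the geometric mean of $W_1,\dots,W_k$. The factor $1+\frac1k$ is the weaker statement with the arithmetic mean.

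Theorem 2 gives explicit games showing that, as the number of items grows, this factor is tight and no other bundle ratios improve it. Section 5.1, which the main proof does not need, recovers the general formula of [1] and its evaluation (Theorems 2–4 there).

## 2 Preliminaries

There are $n$ agents and $m$ identical items. Agent $i$ has a valuation $v_i:\{0,\dots,m\}\to\mathbb R_{\ge0}$ with $v_i(0)=0$. Her *marginals* are the increments $v_i(x)-v_i(x-1)$, which are assumed nonnegative and nonincreasing in $x$. In particular, $v_i(x)/x$ is nonincreasing.

An allocation that gives $X_i$ items to agent $i$ *collects* her first $X_i$ marginals. Marginals belonging to different pairs $(i,x)$ count as different, even if their values agree. The *social welfare* $\sum_i v_i(X_i)$ is thus the sum of the collected marginals. We write $\mathrm{OPT}$ for the largest welfare attainable with $m$ items.

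In a *round* with $b\ge1$ items on offer, each agent submits a request $(x_i,\tilde v_i)$ with $0\le x_i\le b$ and $0\le\tilde v_i\le v_i(x_i)$. The request is *truthful* if $\tilde v_i=v_i(x_i)$. Its *ratio* is $\tilde v_i/x_i$, taken to be 0 if $x_i=0$. The *Highest Ratio Greedy* mechanism goes through the requests by decreasing ratio, with ties going to the lower index. Each agent gets the number of items she requested, or all remaining items if fewer are left.

An agent's payoff is her true value for what she receives. The requests form a (pure) *Nash equilibrium* if no agent can raise her payoff by changing only her own request. Our proofs apply unchanged if agents are restricted to truthful requests.

## 3 Single-round games

The upper bound uses the equilibrium condition only through the following fact.

**Lemma 1.** *If a Nash equilibrium of a round with $b$ items has welfare $W$, then every marginal it leaves uncollected is at most $W/b$.*

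*Proof.* Let $X$ be the equilibrium allocation, and let $\delta>0$ be an uncollected marginal of agent $i$. Her first $X_i+1$ marginals are all at least $\delta$. Hence $v_i(X_i)\ge\delta X_i$, and we are done if $X_i=b$.

Otherwise, a truthful request for $X_i+1$ items would have ratio at least $\delta$. It would not be granted in full, since that would raise her payoff. So the other agents with ratio at least $\delta$ request at least $b-X_i$ items in total. They are served before the rest of $i$'s rivals, so at equilibrium they receive all $b-X_i$ items that do not go to $i$. Each such agent $j$ has
$$v_j(X_j)\ \ge\ X_j\,\frac{v_j(x_j)}{x_j}\ \ge\ X_j\,\frac{\tilde v_j}{x_j}\ \ge\ \delta X_j .$$
Summing over these agents and $i$ gives $W\ge\delta b$. ∎

## 4 Multiple-round games

In the $k$-round game, the items are split into nonempty bundles of sizes $m_1,\dots,m_k$, and bundle $t$ is offered in round $t$. An agent who already holds $\alpha$ items plays the round with the valuation $x\mapsto v_i(\alpha+x)-v_i(\alpha)$, for $0\le x\le m-\alpha$. The marginals of this valuation are exactly her marginals not yet collected.

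**Definition 1 ([1]).** A *myopic equilibrium* is a play in which the requests of every round form a Nash equilibrium of that round. The *Price of Anarchy* for given bundle ratios is the supremum of $\mathrm{OPT}$ divided by the final welfare. It is taken over all games with these ratios and $\mathrm{OPT}>0$, with any numbers of agents and items, and over all their myopic equilibria.

Fix a myopic equilibrium. Let $W_t$ be the welfare gained in round $t$, let $sw=W_1+\dots+W_k$ be the final welfare, and let
$$W_{k+1}=\mathrm{OPT}-sw$$
be the loss.

**Lemma 2.** *If $W_{k+1}>0$, then $W_1,\dots,W_k>0$ and*
$$\sum_{t=1}^k m_t\,\frac{W_{t+1}}{W_t}\ \le\ m. \tag{1}$$

*Proof.* Some positive marginal is never collected, so every $W_t$ is positive by Lemma 1. Put $S_t=W_1+\dots+W_t$, so that $S_{k+1}=\mathrm{OPT}$.

Represent each positive marginal collected by an optimal allocation as a segment of that length. Lay these segments end to end along $[0,\mathrm{OPT}]$, longest first, and spread one unit of mass evenly over each. The total mass is at most $m$.

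Fix $t\le k$. By Lemma 1, the equilibrium has collected every marginal larger than $W_t/m_t$ by the end of round $t$. So the segments longer than $W_t/m_t$ have total length at most $S_t$. Since they come first, they lie within $[0,S_t]$. To the right of $S_t$ the density is therefore at least $m_t/W_t$, and the interval $(S_t,S_{t+1}]$ has mass at least $m_tW_{t+1}/W_t$. These $k$ intervals are disjoint, which gives (1). ∎

## 5 Evaluating the PoA

We first prove the upper bound for bundle ratios $1:2:\cdots:k$, and then a lower bound for arbitrary bundles.

**Theorem 1.** *If $m_t=t\,m_1$ for all $t$, then every myopic equilibrium satisfies*
$$\mathrm{OPT}-sw\ \le\ (W_1W_2\cdots W_k)^{1/k}\ \le\ \frac{sw}{k}.$$

*Proof.* The second inequality is AM–GM. For the first, we may assume $W_{k+1}>0$. Form a list containing $t$ copies of $W_{t+1}/W_t$ for each $t\le k$. By (1), its arithmetic mean is at most 1. By AM–GM, so is its product:
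$$1\ \ge\ \frac{W_2}{W_1}\left(\frac{W_3}{W_2}\right)^{2}\cdots\left(\frac{W_{k+1}}{W_k}\right)^{k}\ =\ \frac{(W_{k+1})^{k}}{W_1W_2\cdots W_k}.\qquad∎$$

**Theorem 2.** *For any positive integers $m_1,\dots,m_k$ with sum $m$, there is a game with these bundle sizes and $k+1$ agents that has a myopic equilibrium with*
$$\frac{\mathrm{OPT}}{sw}\ \ge\ 1+\frac1k-\frac1m .$$

*Proof.* Let $M_0=1$, and for $t=1,\dots,k$ let $M_t=\max(m_t,M_{t-1})$ and $c_t=\min(m_t,M_{t-1})$. Define
$$v_t(x)=\min\left(\frac{x}{M_{t-1}},\ \frac{m_t}{M_t}\right)\quad(t\le k),\qquad v_{k+1}(x)=\frac{x}{M_k}.$$
Since $c_tM_t=m_tM_{t-1}$, agent $t\le k$ reaches her maximum value $m_t/M_t$ with $c_t\le m_t$ items.

In every round, let every agent truthfully request the whole bundle. We show by induction that agent $t$ wins all of bundle $t$ and that round $t$ is in equilibrium. Her ratio in that round is $1/M_t$. The earlier agents are already at their maximum values, so they can only submit ratio 0. A later agent $j$ can only submit a ratio of at most $1/M_{j-1}\le1/M_t$, and she loses ties to $t$. So agent $t$ gets the whole bundle, and no deviation helps anyone. The final welfare is $sw=\sum_t m_t/M_t\le k$.

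Giving only $c_t$ items to each agent $t\le k$ yields the same welfare. It also frees
$$\sum_{t=1}^k(m_t-c_t)=\sum_{t=1}^k(M_t-M_{t-1})=M_k-1$$
items for agent $k+1$. Hence $\mathrm{OPT}-sw\ge1-1/M_k$. Dividing by $sw\le k$ and using $kM_k\ge m$ gives the claim. ∎

Scaling up the bundles in Theorem 2 and combining with Theorem 1 gives the main theorem of [1].

**Corollary 1.** *The PoA of the $k$-round Funding Game with bundle ratios $1:2:\cdots:k$ is exactly $1+\frac1k$. No other bundle ratios give a smaller PoA.*

### 5.1 The formula for general bundle ratios

Bar-Noy et al. state their results in terms of the function
$$G(\mathbf x,\mathbf y)=\frac{\sum_{t=1}^k y_t\,(1-1/x_t)}{\sum_{t=1}^k y_t\prod_{j=t+1}^k x_j},\qquad x_t\ge1,\quad y_t\ge0,\quad \mathbf y\ne\mathbf 0 .$$
We have not needed this function, but their statements about it follow from the same arguments.

**Proposition 1 ([1], Theorems 2–4).**

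*(a) The PoA for bundle ratios $y_t=m_t/m_1$ is at most $1+\sup_{\mathbf x}G(\mathbf x,\mathbf y)$.*

*(b) For every $\mathbf y$ we have $\sup_{\mathbf x}G(\mathbf x,\mathbf y)\ge\frac1k$, with equality when $y_t=t$ for all $t$.*

*Proof.* (a) Take a myopic equilibrium with $W_{k+1}>0$, and put $a_t=W_t/m_t$. For $2\le t\le k$, round $t$ collects at most $m_t$ marginals, each at most $a_{t-1}$ by Lemma 1. So $x_t:=a_{t-1}/a_t\ge1$. In these variables, (1) and the definition of $sw$ read
$$\frac{W_{k+1}}{a_k}\le m_1+\sum_{t=2}^k m_t\Bigl(1-\frac1{x_t}\Bigr),\qquad \frac{sw}{a_k}=\sum_{t=1}^k m_t\prod_{j=t+1}^k x_j .$$
Dividing gives $W_{k+1}/sw\le\lim_{x_1\to\infty}G(\mathbf x,\mathbf y)$.

(b) For the lower bound we may assume $y_1>0$, since deleting leading zeros of $\mathbf y$ preserves the supremum and decreases $k$. Take $0<Y_0\le y_1$, and set $Y_t=\max(y_t,Y_{t-1})$ and $x_t=Y_t/Y_{t-1}$. Since $y_t=Y_t$ whenever $x_t>1$, the numerator of $G$ is $\sum_t(Y_t-Y_{t-1})=Y_k-Y_0$. The denominator is $\sum_t y_tY_k/Y_t\le kY_k$. Now let $Y_0\to0$.

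For the upper bound, let $y_t=t$ and fix any $\mathbf x$. Let $w_1,\dots,w_k$ be the terms of the denominator of $G$, and let $w_{k+1}\ge0$ be its numerator. Since $w_k=k$,
$$\sum_{t=1}^k t\,\frac{w_{t+1}}{w_t}\ =\ \sum_{t=2}^k\frac{t}{x_t}+w_{k+1}\ \le\ \sum_{t=1}^k t .$$
The two applications of AM–GM in the proof of Theorem 1 now give $w_{k+1}\le(w_1+\dots+w_k)/k$, that is, $G\le\frac1k$. ∎

## 6 Discussion

The proof shows where the bundle sizes $1:2:\cdots:k$ come from. For arbitrary sizes and a positive loss, AM–GM turns (1) into
$$(W_{k+1})^{m_k}\ \le\ \prod_{t=1}^k (W_t)^{m_t-m_{t-1}},\qquad m_0=0 .$$
Social welfare weights all rounds equally, and the exponents on the right are equal exactly when $m_t=t\,m_1$.

Lemma 2 and Theorem 1 depend on the mechanism only through Lemma 1. For concave valuations, they therefore hold for any allocation procedure in which round $t$ leaves no marginal above $W_t/m_t$ uncollected. We have not treated agents who plan across rounds, nor the separate results of [1] on single-round Bayesian equilibria and on computing equilibria.
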